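# Higher-Order Accurate Inference on Conditional Quantiles via Two Nested Windows, with Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The IDEAL confidence interval for a conditional quantile (Kaplan, 2012; Goldman and Kaplan, 2017) has two-sided coverage error $O(n^{-b/(b+d)})$ with $d$ covariates, where $b\le 2$ however smooth the quantile curves are. It also needs two derivatives of the conditional density. We consider iid data, an interior point, and quantile curves of known smoothness $s>0$. The conditional distribution function has known smoothness $t\ge1$ in the outcome, and its density is locally bounded above and below. For each undersmoothing bandwidth $h\asymp n^{-\kappa}$ with $N=nh^d\to\infty$, we construct randomized confidence sets with local power of the usual order at distances up to $N^{-1/2}$. Up to logarithms in the second term, their one-sided error is at most of order
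$$\sqrt N\Big[h^s+\big\{n^{-(s-1)/(2s+d)}(\sqrt N/n)^{1/d}\big\}^{t}\Big],$$
and their two-sided error is at most of order its square. They are intervals when $t=1$, and for an explicit range of $\kappa$ when $t>1$. When error is measured jointly in coverage and local power, the one-sided rate is minimax over all procedures, up to logarithms, if $d=1$ or $t\ge3/2$. The two-sided rate is minimax whenever the first term dominates. In particular, if $t\ge2$ or $d=1$, two-sided intervals attain coverage error $O(n^{-s/(s+d)})$ for every $s$. For $s>b$, this improves on uncalibrated IDEAL in the order of both error and length.

## 1 Introduction

A confidence interval for a conditional quantile must borrow observations from nearby covariate values. A wider window gives a shorter interval, but it also moves coverage away from the nominal level. This paper asks how small the coverage error can be at a given length.

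Kaplan (2012, Thm. 3) applies the fractional order statistic interval of Hutson (1999) to the observations within distance $h$ of the point of interest. Let $s$ and $s_X$ be the smoothness of the quantile curves and of the covariate density, and let $b=\min\{s,s_X+1,2\}$. This IDEAL interval has two-sided error $O(n^{-b/(b+d)})$ at $h\asymp n^{-1/(b+d)}$, and one-sided error $O(n^{-2b/(2b+3d)})$ at $h\asymp n^{-3/(2b+3d)}$. Calibration improves the exponents, up to logarithms, to $6b/(4b+5d)$ for the two-sided median and $3b/(2b+4d)$ for one side (Goldman and Kaplan, 2017, Thm. 6). Smoothness beyond $s=2$ is lost because the kernel is uniform. Both papers leave open whether high-order accuracy can be combined with other kernels.

We obtain such a combination and determine what limits it. One limit is the familiar bias $h^s$. The other is specific to quantiles. The slope of the quantile curve is known only up to $n^{-(s-1)/(2s+d)}$, so observations at distance $r$ reveal the outcome distribution only up to a blur of width $n^{-(s-1)/(2s+d)}r$. When the conditional density is rough, this blur causes coverage error.

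Our method therefore reads the fine structure of the distribution from an inner window, which may hold only about $\sqrt N$ observations. A smooth control variate from the outer window restores the precision of all $N$ observations. The lower bound shows that $\sqrt N$ is the right size, essentially because one observation cannot change a rejection probability by more than one.

Other work on pointwise inference includes Fan and Liu (2016), who establish first-order validity of a direct approach. Bugni, Canay and Kim (2026) transfer exact rank guarantees to nearest neighbors. Their error is $O(\sqrt N h)$ under quadratic mean differentiability, including at boundary points, and $O(\sqrt Nh^2)$ under stronger interior conditions. Uniform coverage error is studied by Hall and Jing (1995) and, for local polynomial mean regression, by Calonico, Cattaneo and Farrell (2022). Our lower bound for the $h^s$ term is a standard argument, related to the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023). To our knowledge the second term, with its upper and lower bounds, is new.

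Several ingredients are borrowed. Detrending responses before smoothing appears in Hyndman, Bashtannyk and Grunwald (1996), and smoothing the quantile indicator in Chen and Hall (1993). The control variate follows the idea of multilevel Monte Carlo (Giles, 2008). The pilot is the estimator of Chaudhuri (1991).

Section 2 gives the calibration device, Section 3 the setup and bias, and Section 4 the main results. All proofs are in the appendix. CPE means coverage probability minus $1-\alpha$. We write $z_u=\Phi^{-1}(u)$ and use $c,C$ for positive constants that may change between occurrences. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. All bounds are uniform over the distributions considered.

## 2 Exact signs from stopped sums

Order statistic intervals are accurate because the law of a sign is determined by its mean. Weighted sums lack this property, so we convert them to signs. Random rounding is a known route to exact tests for bounded means (e.g., Schlag, 2008), but it loses power. We round only after a partial sum has almost reached one of the two rounding values, so the loss vanishes asymptotically. Martinez-Taboada and Ramdas (2026) pursue efficient tests for bounded means by betting instead.

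Fix $\alpha\in(0,1)$ and set
$$\ell=\lceil\log n\rceil,\qquad L=\ell^{10},\qquad M=\lceil \ell^{16}+\ell^{31/2}\rceil .$$
Given pairs $(D_j,W_j)$, $j\ge1$, cut the indices into consecutive runs. A run ends when the sum of its $D_j$ reaches $\ell^3$ in absolute value, or when it has $\ell^8$ terms. Let $S_i$ be the sum of the $W_j$ in run $i$. With independent auxiliary variables $V_0,\dots,V_L\sim\mathrm{Unif}[-1,1]$, put
$$B_i=\operatorname{sign}\{S_i-(\ell^3+\ell^2)V_i\},\qquad T=L^{-1/2}\Big(V_0+\sum_{i=1}^LB_i\Big).\tag{1}$$

Throughout, $\nu\in\{1,2\}$ is the number of sides. The test rejects for large $T$ if $\nu=1$, and for large $|T|$ if $\nu=2$. Its critical value gives size exactly $\alpha$ when the $B_i$ are independent fair signs.

**Lemma 1.** *Suppose the pairs are iid, with*
$$|D_j|\le2\ell,\quad |W_j-D_j|\le C\ell^{-7},\quad |ED_j|\le C\ell^{-7},\quad |ED_j^2-1|\le C/\ell .$$

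*(i) The first $L$ runs use at most $M$ pairs w.o.p.*

*(ii) The rejection probability equals $\pi_{n,\nu}(\mu)$, where $\mu=(1+o(1))\sqrt M\,EW_1$ and $\pi_{n,\nu}$ is a known function with $\pi_{n,\nu}(0)=\alpha$. On each bounded set, for large $n$, the ratio $\{\pi_{n,\nu}(\mu)-\alpha\}/\mu^\nu$ lies between two positive constants.*

*(iii) $T=\mu+O_p(1)$. If $\mu=O(1)$, then $T=M^{-1/2}\sum_{j\le M}W_j+o_p(1)$.*

Thus skewness, discreteness and variance estimation contribute no size distortion of their own. Only the mean of $W_j$ remains to be controlled.

## 3 Setup

Write $F(y;x)$, $f(y;x)$ and $Q(u;x)$ for the conditional distribution, density and quantile functions of scalar $Y$ given $X=x\in\mathbb R^d$. The target is $\xi=Q(p;0)$ for fixed $p\in(0,1)$. Let $\|\cdot\|$ be the max-norm and $C_\rho=[-\rho,\rho]^d$.

Fix $s>0$, $t\ge1$, $s_X\in(0,1]$ and $\Lambda\ge1$. Put $k=\lceil s\rceil-1$ and $q=\lceil t\rceil-1$. The class $\mathcal P$ consists of the distributions satisfying the following.

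**Assumption A1.** The pairs $(X_i,Y_i)$, $i\le n$, are iid.

**Assumption A2.** On $C_{1/\Lambda}$, $X$ has a density with $\Lambda^{-1}\le f_X(0)\le\Lambda$ and $|f_X(x)-f_X(0)|\le\Lambda\|x\|^{s_X}$.

**Assumption A3.** For each $u\in(0,1)$ with $|u-p|\le1/\Lambda$, some polynomial $Q_u$ of degree at most $k$ satisfies $|Q(u;x)-Q_u(x)|\le\Lambda\|x\|^s$ on $C_{1/\Lambda}$.

**Assumption A4.** For $x\in C_{1/\Lambda}$, on the interval $|y-Q(p;x)|\le1/\Lambda$, the function $F(\cdot;x)$ has a density with values in $[\Lambda^{-1},\Lambda]$. On that interval, the $q$th derivative of $F(\cdot;x)$ is Hölder continuous with exponent $t-q$ and constant $\Lambda$.

*Remark (smoothness).* In the notation of Kaplan (2012), $s$ is $s_Q$ and $t$ corresponds to $s_Y+1$. His assumptions, with neighborhoods and constants read uniformly, imply ours with $t=3$. For $t=1$ the conditional density need not be continuous.

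The bandwidth is deterministic, with
$$h\asymp n^{-\kappa},\qquad \frac1{2s+d}<\kappa<\frac1d,\qquad N=nh^d.\tag{2}$$
We also use
$$h_0=n^{-1/(2s+d)},\qquad r_0=(\sqrt N/n)^{1/d},\qquad \eta_n=h_0^{s-1}r_0 .$$

CPE alone cannot rank all procedures, since a coin toss between $\mathbb R$ and $\emptyset$ has none. We therefore also require the power curve to rise from $\alpha$ at the same order as that of a normal test based on $N$ observations.

**Definition 1 (error).** Possibly randomized $\nu$-sided confidence sets $\mathcal I_n$ have *error* $\varepsilon_n$ if, for some constants $0<\underline c<\bar c$ and all large $n$,
$$\underline c(\sqrt N|\delta|)^\nu-\varepsilon_n\ \le\ P(\xi+\delta\notin\mathcal I_n)-\alpha\ \le\ \bar c(\sqrt N|\delta|)^\nu+\varepsilon_n\tag{3}$$
for all $P\in\mathcal P$ and $|\delta|\le N^{-1/2}$. For $\nu=1$, only $\delta\ge0$ is considered.

Taking $\delta=0$ gives $\sup_{\mathcal P}|\mathrm{CPE}|\le\varepsilon_n$. The other one-sided direction is covered by changing the sign of $Y$.

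**Definition 2 (first-order standard).** Let $K$ be the local polynomial equivalent kernel. It vanishes outside $C_1$, and on $C_1$ it is the polynomial of degree at most $k$ with $\int KR=R(0)$ for every polynomial $R$ of degree at most $k$. Put $\zeta_i=1\{Y_i\le Q(p;X_i)\}-p$ and
$$\sigma_n^2=\frac{p(1-p)\int K^2}{Nf_X(0)},\qquad \mathbb Z_n=\frac{\sum_iK(X_i/h)\zeta_i}{Nf_X(0)\sigma_n},\qquad T^*(\theta)=\mathbb Z_n+\frac{F(\theta;0)-p}{\sigma_n}.$$
Let $\mathcal W_n=\{\theta:T^*(\theta)\le z_{1-\alpha}\}$ if $\nu=1$, and $\mathcal W_n=\{\theta:|T^*(\theta)|\le z_{1-\alpha/2}\}$ if $\nu=2$. The sets $\mathcal I_n$ are *first-order standard* if $\sup_{\mathcal P}\sup_\theta P(\theta\in\mathcal I_n\triangle\mathcal W_n)\to0$.

When $f(\cdot;0)$ is continuous, $\mathcal W_n$ is the usual first-order form of the local polynomial Wald interval. For $s\le2$ its kernel is uniform, as in IDEAL. A first-order standard two-sided interval has length of order $N^{-1/2}$ in probability.

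Fix a smooth function $G$ with $G=0$ on $(-\infty,-1]$, $G=1$ on $[1,\infty)$, and $\int y^iG'(y)\,dy=0$ for $1\le i\le q$. Read $G(y/0)$ as $1\{y\ge0\}$. Let $k'=0$ if $t=1$, and $k'=k(k+q)$ otherwise.

**Definition 3 (two-window method).** Choose $r$ and $\lambda$ with
$$\ell^{17}\sqrt N\le nr^d\le N,\qquad 0\le\lambda\le N^{-1/2}.\tag{4}$$

1. Split the sample into blocks $0,\dots,M$ of size $m=\lfloor n/(M+1)\rfloor$, and let $H=(\ell^2/m)^{1/(2s+d)}$. Fit a polynomial $\hat Q$ of degree $k$ by $p$-quantile regression to the observations of block 0 with $X_i\in C_H$. Put
$$\tilde\xi=\hat Q(0),\qquad \tilde Y_i=Y_i-\hat Q(X_i)+\tilde\xi,\qquad J=[\tilde\xi-\ell N^{-1/2},\ \tilde\xi+\ell N^{-1/2}].$$

2. Within each block, let $w_i$ be the weights giving the intercept of a least squares polynomial fit of degree $k$ on $C_h$. Let $v_i$ be those for degree $k'$ on $C_r$. Summing over block $j$, define
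$$\hat F_j(\theta)=\sum_iv_i\,G\Big(\frac{\theta-\tilde Y_i}{\lambda}\Big)+\sum_i(w_i-v_i)\Gamma_i,\qquad \Gamma_i=G\Big(\frac{\tilde\xi-\tilde Y_i}{H^s}\Big).\tag{5}$$

3. Let $\hat\sigma^2=p(1-p)\sum w_i^2$, summed over block 0, and let $W_j(\theta)=\{\hat F_j(\theta)-p\}/\hat\sigma$. Compute $T(\theta)$ from (1) with the pairs $(W_j(\tilde\xi),W_j(\theta))$, using the same $V_i$ for all $\theta$.

4. Report the points of $J$ that are not rejected. If $\nu=1$, add all points to the left of $J$.

If a fit is undefined, or the $M$ blocks do not complete $L$ runs, report $\mathbb R$.

*Remark.* For $t=1$ and $\lambda=0$, the first sum in (5) is the empirical distribution function of the detrended inner sample. The second sum does not depend on $\theta$. Endpoints interior to $J$ are then order statistics of the detrended inner sample.

**Lemma 2.** *Let A1–A4, (2) and (4) hold. Condition on block 0 and on the covariates of block $j\ge1$. Then w.o.p., uniformly over $\theta\in J$, the conditional mean of $\hat F_j(\theta)$ is*
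$$F(\theta;0)+O\big(h^s+(H^{s-1}r)^t+\lambda^t+|\theta-\xi|\,h/H\big).$$

The function $x\mapsto F(\theta;x)$ may have only $\min\{s,t\}$ derivatives. The smoothed variable $\Gamma_i$, however, inherits all $s$ derivatives of the quantile curves. This is why $t$ enters through the inner radius $r$ and not through $h$.

## 4 Optimal CPE

### 4.1 Attainable rates

**Theorem 3.** *Let A1–A4 and (2) hold, and let $\nu\in\{1,2\}$.*

*(i) With $r=\ell^{17/d}r_0$ and $\lambda=0$, the sets of Definition 3 are first-order standard and have error*
$$O\Big(\big[\sqrt N\{h^s+(\log n)^C\eta_n^t\}\big]^\nu\Big).$$
*If $t=1$, they are intervals.*

*(ii) Suppose $t>1$ and*
$$\kappa<\kappa^*\equiv\min\Big\{\frac{t}{s+td},\ \frac{t(d+2)}{(d+1)(2s+d)}\Big\}.$$
*Take $r=\min\{h,h_0^{1+s/(d+1)}\}$ and $\lambda=\ell^{19}/(nr^d)$. The convex hulls of the sets of Definition 3 are first-order standard intervals with error $O\big((\sqrt Nh^s)^\nu\big)$.*

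### 4.2 Lower bounds

The next result applies to every procedure, including randomized ones and ones that use observations outside $C_h$.

**Theorem 4.** *Let (2) hold, and let $\Lambda$ be sufficiently large, depending on $p,s,t,d$. Suppose that $\nu$-sided sets have error $\varepsilon_n$ over $\mathcal P$.*

*(i) For $\nu\in\{1,2\}$, $\ \liminf_n\varepsilon_n/(\sqrt Nh^s)^\nu>0$.*

*(ii) If $\nu=1$ and*
$$t\ge\frac d{d+1}+\frac s{2s+d},\tag{6}$$
*then also $\liminf_n\varepsilon_n/(\sqrt N\eta_n^t)>0$.*

Condition (6) holds whenever $d=1$ or $t\ge3/2$. Under it, the minimax one-sided error at every bandwidth in (2) is
$$\sqrt N\,(h^s+\eta_n^t),$$
up to logarithms in the second term.

The second term depends on the power requirement in (3). If only CPE and first-order behavior matter, a modification in the manner of Hodges' estimator removes it.

**Proposition 5.** *Let A1–A4 hold with $t=1$, let (2) hold, and let $\omega_n\to\infty$ arbitrarily slowly. For $\nu\in\{1,2\}$ there are randomized, first-order standard intervals with*
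$$\sup_{\mathcal P}|\mathrm{CPE}|=O\big(\omega_n(\sqrt Nh^s)^\nu\big).$$

These intervals make the same decision for all values very close to the pilot estimate. Their power curve is therefore flat on a small neighborhood of $\xi$, and we regard Theorem 3 as the more meaningful guarantee.

### Discussion: smoothness and bandwidth

If $t\ge s$, then $\eta_n^t\le r_0^s\le n^{-c}h^s$. The minimax error over confidence sets then has exact order $(\sqrt Nh^s)^\nu$ for both values of $\nu$.

If $t<s$, roughness can dominate. For $d=t=1$ the minimax one-sided error is, up to logarithms,
$$\sqrt{nh^{2s+1}}+n^{-(s-1)/(2s+1)}h,$$
and an interval attains it. With $s=2$, the second term is the larger one exactly when $\kappa>7/15$.

### Discussion: comparison with IDEAL

Take $\kappa=1/(s+d)$. The two-sided CPE is then $O(n^{-s/(s+d)})$, and the length is of order $n^{-s/(2s+2d)}$. This follows from Theorem 3(ii) when $t\ge2$. For $d=1$ it follows from Theorem 3(i) with $t=1$, so no smoothness of the conditional density is needed. Likewise, $t=3$ and $\kappa=3/(2s+3d)$ give one-sided CPE $O(n^{-2s/(2s+3d)})$. These are the rates of Kaplan (2012, Thm. 3) with $b$ replaced by $s$.

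One can instead keep IDEAL's order of length by taking $\kappa=1/(b+d)$. The two-sided CPE then falls from $O(n^{-b/(b+d)})$ to $O(n^{-(2s-b)/(b+d)})$. Theorem 3(ii) gives this when $\kappa<\kappa^*$, and Proposition 5 gives it in all cases up to the factor $\omega_n$.

The table shows orders for two-sided intervals when $d=1$, $t=3$ and $b=2$.

| Method | $s$ | $\kappa$ | Length | CPE bound |
|---|---|---|---|---|
| IDEAL | $\ge2$ | $1/3$ | $n^{-1/3}$ | $n^{-2/3}$ |
| Calibrated IDEAL, median (up to logarithms) | $\ge2$ | $5/13$ | $n^{-4/13}$ | $n^{-12/13}$ |
| Theorem 3(ii) | 2 | $1/2$ | $n^{-1/4}$ | $n^{-3/2}$ |
| Theorem 3(ii) | 4 | $1/5$ | $n^{-2/5}$ | $n^{-4/5}$ |
| Theorem 3(ii) | 4 | $1/3$ | $n^{-1/3}$ | $n^{-2}$ |

When $s=b$, Theorem 4(i) shows that the uncalibrated IDEAL exponents cannot be improved at their own bandwidths, in the sense of Definition 1. A gain such as that in the third row requires a longer interval. It comes from removing interpolation error, which classical randomized order statistics also do.

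## 5 Conclusion

High-order coverage accuracy for conditional quantiles is compatible with kernels of any order and with rough conditional densities. Under (6), we have determined the minimax one-sided error of confidence sets, up to logarithms, at every bandwidth in (2).

The results concern rates. The method is randomized, splits the sample and takes $s$ and $t$ as known. Its powers of $\log n$ were chosen to simplify proofs and are far too large for practice. Three questions remain open:

- whether the second term is sharp when (6) fails;
- whether its square is sharp for two-sided inference;
- whether intervals can match Theorem 3(i) when $t>1$ and $\kappa\ge\kappa^*$.

## A Lemma 1 proof

The runs are iid. Let $\tau\le\ell^8$ be the length of the first. Wald's identities for a bounded stopping time give
$$ES_1=E\tau\,EW_1,\qquad E\Big\{\sum_{j\le\tau}(D_j-ED_j)\Big\}^2=E\tau\operatorname{Var}D_1 .$$
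Both $S_1$ and the centered sum differ from $\sum_{j\le\tau}D_j$ by $O(\ell)$. The absolute value of that sum is at most $\ell^3+2\ell$, and it is at least $\ell^3$ unless $\tau=\ell^8$.

The second identity first gives $E\tau\le\ell^6(1+O(1/\ell))$. Markov's inequality then gives $P(\tau=\ell^8)=O(\ell^{-2})$. With $\bar S=\ell^3+\ell^2$, it follows that for large $n$
$$E\tau=\ell^6(1+O(1/\ell)),\qquad |S_1|\le\bar S,\qquad ES_1^2/\bar S^2=1-O(1/\ell).\tag{7}$$

**(i)** Let $\tau^*$ be the total length of the $L$ runs. Hoeffding's inequality gives $|\tau^*-LE\tau|\le\ell^{14}$ with probability at least $1-2e^{-2\ell^2}$. Since $LE\tau=\ell^{16}+O(\ell^{15})$, w.o.p. $0\le M-\tau^*\le2\ell^{31/2}$.

**(ii)** By (7), $E(B_i\mid S_i)=S_i/\bar S$. Hence the $B_i$ are iid signs with mean $\mu/\sqrt L$, where
$$\mu=\sqrt L\,E\tau\,EW_1/\bar S=(1+o(1))\sqrt M\,EW_1 .$$
Let $\varphi$ be the rejection probability given the signs, and let $E^0$ denote expectation under fair signs. Then
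$$\pi_{n,\nu}(\mu)=E^0\Big[\varphi\prod_{i\le L}(1+\mu B_i/\sqrt L)\Big].$$
By Cauchy–Schwarz, this polynomial is bounded by $e^{|\mu|^2/2}$ for complex $\mu$. For real $\mu$, the central limit theorem shows that it converges to $\Phi(\mu-z_{1-\alpha})$ if $\nu=1$, and to $\Phi(\mu-z_{1-\alpha/2})+\Phi(-\mu-z_{1-\alpha/2})$ if $\nu=2$. By Vitali's theorem the convergence is locally uniform on $\mathbb C$.

Since $\pi_{n,\nu}(0)=\alpha$ and $\pi_{n,2}$ is even, $\{\pi_{n,\nu}(\mu)-\alpha\}/\mu^\nu$ is entire. By the maximum principle it also converges locally uniformly. Its limit is strictly positive on $\mathbb R$, which proves (ii).

**(iii)** The first claim holds because $ET=\mu$ and $\operatorname{Var}T\le2$. By (7), the iid variables $B_i-S_i/\bar S$ have mean zero and variance $O(1/\ell)$. Thus
$$T=(\bar S\sqrt L)^{-1}\sum_{j\le\tau^*}W_j+o_p(1),$$
and $\bar S\sqrt L/\sqrt M\to1$. After the stopping time $\tau^*$ the pairs are again iid. If $\mu=O(1)$, each $W_j$ has mean $O(M^{-1/2})$ and variance $O(1)$. The $o(M)$ terms with $\tau^*<j\le M$ therefore sum to $o_p(\sqrt M)$. ∎

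## B Lemma 2 proof

By (2), $h/H\le n^{-c}$ and $\sqrt NH^s\le n^{-c}$. Write $\|R\|_\rho=\sup_{C_\rho}|R|$. For a polynomial $R$ of degree at most $k$, the coefficients of $z\mapsto R(\rho z)$ are $O(\|R\|_\rho)$. Hence, for $\rho'\ge\rho$ and $x\in C_\rho$,
$$\|R\|_{\rho'}\le C(\rho'/\rho)^k\|R\|_\rho,\qquad |R(x)-R(0)|\le C\|R\|_\rho\|x\|/\rho .\tag{8}$$
By A4, $|Q(u;x)-Q(u';x)|/|u-u'|\in[\Lambda^{-1},\Lambda]$ for $u\ne u'$ near $p$. With A3, this gives, for $\rho\le1/\Lambda$,
$$\|Q_u-Q_{u'}\|_\rho\le\Lambda|u-u'|+2\Lambda\rho^s.\tag{9}$$

### Weights

Each $\rho\in\{r,h,H\}$ satisfies $\rho\le n^{-c}$ and $m\rho^d\ge n^c$. By A2 and Bernstein's inequality, for each fixed monomial $R$, w.o.p. in each block
$$\frac1{m\rho^d}\sum_{X_i\in C_\rho}R(X_i/\rho)=f_X(0)\int_{C_1}R+O(n^{-c}).\tag{10}$$
Call (10), for these radii and all degrees up to $2\max\{k,k'\}$, the *design event*. On it, inverting the Gram matrices gives
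$$w_i=\frac{K(X_i/h)+O(n^{-c})}{mh^df_X(0)}1\{X_i\in C_h\},\qquad |v_i|\le\frac{C}{mr^d}1\{X_i\in C_r\}.\tag{11}$$
In particular, $\sum|w_i|+\sum|v_i|\le C$. Each set of weights returns the value at zero of any polynomial of its degree.

### Pilot

We show that w.o.p.
$$\|\hat Q-Q_p\|_H\le CH^s.\tag{12}$$
Condition on covariates of block 0 in the design event. Let $\mathcal L(R)$ be the average check loss of $Q_p+R$, minus that of $Q_p$, over the $n_0\asymp mH^d$ pilot observations. Its $i$th summand is bounded by $\|R\|_H$ and has mean
$$\int_0^{R(X_i)}\{F(Q_p(X_i)+y;X_i)-p\}\,dy .$$
On the sphere $\|R\|_H=AH^s$, A3, A4 and (10) give $E\mathcal L(R)\ge(cA^2-CA)H^{2s}$.

Since $\ell/\sqrt{n_0}\asymp H^s$, Hoeffding's inequality gives $|\mathcal L(R)-E\mathcal L(R)|\le CAH^{2s}$ w.o.p. The function $\mathcal L$ is 1-Lipschitz, and the sphere has an $H^{2s}$-net of polynomial size, so this bound holds uniformly on the sphere. For large fixed $A$, therefore, $\mathcal L>0=\mathcal L(0)$ on the sphere. Convexity gives (12).

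From now on, fix a block 0 satisfying (10) and (12).

### The detrended distribution function

Let $g(\theta,x)=F(\theta+\hat Q(x)-\tilde\xi;x)$, the conditional distribution function of $\tilde Y$. For $|\theta-\xi|\le4\ell N^{-1/2}$, put
$$u=F(\theta;0)=g(\theta,0),\qquad H_\theta=\max\{H,|\theta-\xi|^{1/s}\},\qquad \Delta(x)=\theta+\hat Q(x)-\tilde\xi-Q_u(x).$$
By (8), (9) and (12), $\|\Delta\|_{H_\theta}\le CH_\theta^s$. Also $\Delta(0)=0$, so $|\Delta(x)|\le CH_\theta^{s-1}\|x\|$ on $C_H$. Consequently, on $C_H$,
$$g(\theta,x)=F(Q(u;x)+\Delta(x);x)+O(\|x\|^s)=u+O(\|x\|^s+H_\theta^{s-1}\|x\|).\tag{13}$$

**Claim.** On $C_r$, $g(\theta,\cdot)$ is within $C\{r^s+(H_\theta^{s-1}r)^t\}$ of a polynomial of degree at most $k'$.

For $t=1$ this is (13). For $t>1$, let $\eta=r^{s/t}+H_\theta^{s-1}r$, so that $\eta\to0$ and $r^s/\eta\to0$. Define nodes
$$y_i(x)=\{Q(u+i\eta;x)-Q(u;x)\}/\eta,\qquad i=0,\dots,q,$$
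whose consecutive gaps lie in $[\Lambda^{-1},\Lambda]$.

The function $y\mapsto\{F(Q(u;x)+\eta y;x)-u\}/\eta$ equals $i$ at $y_i(x)$. By A4, on bounded sets it is within $O(\eta^{t-1})$ of a polynomial of degree $q$. Because the nodes are bounded and separated, it is also within $O(\eta^{t-1})$ of its Lagrange interpolant $\sum_{j=1}^qa_j(\mathbf y(x))y^j$. Here $\mathbf y=(y_1,\dots,y_q)$, and the $a_j$ are fixed rational functions that are smooth wherever the nodes are distinct. Evaluating at $y=\Delta(x)/\eta=O(1)$ gives
$$g(\theta,x)=u+\eta\sum_{j=1}^qa_j(\mathbf y(x))\{\Delta(x)/\eta\}^j+O(\eta^t).$$

Now replace $y_i$ by the polynomial $y_i^*=(Q_{u+i\eta}-Q_u)/\eta$. The nodes move by $O(r^s/\eta)$, so the right side changes by $O(r^s)$.

By (9), $\|y_i^*\|_{\eta^{1/s}}\le C$. Then (8) gives $|y^*_i(x)-y^*_i(0)|\le Cr/\eta^{1/s}\to0$ on $C_r$. Replacing $a_j$ by its Taylor polynomial of degree $k$ about $\mathbf y^*(0)$ therefore costs $O(\eta(r/\eta^{1/s})^{k+1})=O(r^s)$. The result is a polynomial in $x$ of degree at most $k^2+kq=k'$, which proves the claim.

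### The control variate

For $x\in C_H$, let
$$\gamma(x)=E(\Gamma_i\mid X_i=x)=\int_0^1G\Big(\frac{\hat Q(x)-Q(u;x)}{H^s}\Big)du .$$
For a large constant $A$, the integrand equals $1\{u<p\}$ whenever $|u-p|>AH^s$. On the remaining range, which has length $2AH^s$, replacing $Q(u;x)$ by $Q_u(x)$ changes the integral by $O(\|x\|^s)$.

On that range, (9) and (12) show that $z\mapsto(\hat Q-Q_u)(Hz)/H^s$ has bounded coefficients. Its composition with $G$ thus has bounded derivatives of each fixed order on $C_1$. Expand the composition to degree $k$, or to degree 0, and integrate over $u$. Since $H^s(\|x\|/H)^{k+1}\le\|x\|^s$, there is a polynomial $R$ of degree at most $k$ with
$$\gamma(x)=R(x)+O(\|x\|^s),\qquad \gamma(x)=\gamma(0)+O(\|x\|^s+H^{s-1}\|x\|).\tag{14}$$

### Combining the terms

By A4 and the moment conditions on $G'$,
$$E\big[G((\theta-\tilde Y)/\lambda)\mid X=x\big]=\int g(\theta-\lambda y,x)G'(y)\,dy=g(\theta,x)+O(\lambda^t).$$
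By the claim and (11), the first sum in (5) has conditional mean $F(\theta;0)+O(r^s+(H_\theta^{s-1}r)^t+\lambda^t)$.

By (14), the second sum has conditional mean $O(h^s)$ if $t>1$, because then $k'\ge k$. If $t=1$, its conditional mean is $O(h^s+H^{s-1}r)$.

Finally, if $H_\theta>H$, then $(H_\theta^{s-1}r)^t\le|\theta-\xi|r/H_\theta\le|\theta-\xi|h/H$. ∎

## C Theorem 3 and Proposition 5 proofs

We first show that, for any $r,\lambda$ satisfying (4), Definition 3 has error $O(e^\nu)$, where
$$e=\sqrt N\{h^s+(H^{s-1}r)^t+\lambda^t\}=O(1).$$
We also show that it is first-order standard if $e\to0$.

### Conditions of Lemma 1

Fix block 0 as above, and fix $\theta\in J$. By (10) and (11), $\hat\sigma=(1+o(1))\sqrt M\sigma_n\asymp\ell^8N^{-1/2}$.

Put $Z_j=\sum w_i\zeta_i/\hat\sigma$, summed over block $j$. Given covariates in the design event, $Z_j$ has mean zero and variance $1+O(n^{-c})$. By Hoeffding's inequality, $|Z_j|\le\ell$ w.o.p. Moreover,
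$$\hat\sigma\{W_j(\theta)-Z_j\}=\sum_iw_i(\Gamma_i-\zeta_i-p)+\sum_iv_i\{G((\theta-\tilde Y_i)/\lambda)-\Gamma_i\}.$$
The factors multiplying $w_i$ and $v_i$ are bounded. They vanish unless $|Y_i-Q(p;X_i)|\le C\ell N^{-1/2}$, an event of conditional probability $O(\ell N^{-1/2})$.

Thus $W_j(\theta)-Z_j$ is a sum of conditionally independent terms. By (4) and (11), each term is bounded by $C/(mr^d\hat\sigma)\le C\ell^{-9}$, and the total variance is at most
$$C\ell N^{-1/2}(h/r)^d\le C\ell^{-16}.$$
By Lemma 2, the mean is $O(\ell N^{-1/2}/\hat\sigma)=O(\ell^{-7})$. Bernstein's inequality now gives, w.o.p.,
$$|W_j(\theta)-Z_j|\le C\ell^{-7}.\tag{15}$$

Set $Z_j$, $W_j(\tilde\xi)$ and $W_j(\theta)$ to zero in any block where the design event fails, where $|Z_j|>\ell$, or where (15) fails at $\theta$ or $\tilde\xi$. W.o.p. this changes nothing. On the design event the three variables are $O(\sqrt n)$, so the moment bounds above change by less than any power of $n$. The modified pairs, extended by independent copies, satisfy the conditions of Lemma 1.

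### Coverage and power

Let $\theta=\xi+\delta\in J$. By Lemmas 1 and 2, the rejection probability given block 0 is $\pi_{n,\nu}(\mu)$, up to a remainder smaller than any power of $n$, where
$$\mu=\mu_1+O(e),\qquad \mu_1=(1+o(1))\,\frac{F(\xi+\delta;0)-p}{\sigma_n}.\tag{16}$$
By A4, $\mu_1$ has the sign of $\delta$, and $|\mu_1|\asymp\sqrt N|\delta|$.

If $|\delta|\le N^{-1/2}$, then $\theta\in J$ and $\mu$ is bounded. Lemma 1(ii) yields (3) with $\varepsilon_n=O(e^\nu)$. For $\nu=2$ this uses $\mu_1^2/2-Ce^2\le\mu^2\le2\mu_1^2+Ce^2$. Averaging over block 0 preserves the bound, since $e\ge\sqrt Nh^s\ge n^{-C}$.

### First-order behavior

Suppose $e\to0$. It suffices to consider sequences $(P_n,\theta_n)$ along which $\sqrt N(\theta_n-\xi)$ is bounded or tends to $\pm\infty$.

In the bounded case, Lemma 1(iii), (15) and (16) give
$$T(\theta_n)=M^{-1/2}\sum_jZ_j+\frac{F(\theta_n;0)-p}{\sigma_n}+o_p(1).$$
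By (11), the first term is $\mathbb Z_n+o_p(1)$. Indeed, in blocks $1,\dots,M$ the coefficients of the $O_p(N)$ relevant $\zeta_i$ agree up to $o(N^{-1/2})$, and the omitted observations are a vanishing fraction of the sample. By Lindeberg's theorem $\mathbb Z_n$ is asymptotically standard normal, and the critical values converge to normal ones. So $\mathcal I_n$ and $\mathcal W_n$ agree at $\theta_n$ with probability tending to one.

In the divergent case, $T^*(\theta_n)$ diverges with the sign of $\theta_n-\xi$. Either $\theta_n$ lies outside $J$ on that side, or $T(\theta_n)=\mu+O_p(1)$ diverges with the same sign. Again the two decisions agree with probability tending to one.

### Theorem 3(i)

The stated choice satisfies (4) and gives $e\le\sqrt N(h^s+\ell^C\eta_n^t)\to0$.

If $t=1$, the $v_i$ are nonnegative, so each $\hat F_j$ is nondecreasing. The runs do not depend on $\theta$. Hence $T(\theta)$ is nondecreasing and the set is an interval.

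### Theorem 3(ii)

Put $\bar\eta=\max\{N^{-1},h_0^{s(d+2)/(d+1)}\}$. The stated $r$ satisfies $1/(nr^d)=\bar\eta\le n^{-c}N^{-1/2}$, so (4) holds. Also $\lambda+H^{s-1}r\le\ell^C\bar\eta$. The condition $\kappa<\kappa^*$ says that $\bar\eta^t\le n^{-c}h^s$. Hence $e=O(\sqrt Nh^s)$.

It remains to show that w.o.p. every $\hat F_j$ is increasing on $J$, so that taking the convex hull changes nothing.

Since $t>1$, the densities in A4 are uniformly equicontinuous. By (13), $g(\theta,x)=F(\theta;0)+o(N^{-1/2})$ uniformly over $x\in C_r$ and $|\theta-\xi|\le4\ell N^{-1/2}$. Difference quotients with step $N^{-1/2}$ then give $\partial_\theta g(\theta,x)=f(\xi;0)+o(1)$ for $|\theta-\xi|\le3\ell N^{-1/2}$. Therefore, for $\theta\in J$,
$$\hat F_j'(\theta)=\lambda^{-1}\sum_iv_iG'((\theta-\tilde Y_i)/\lambda)$$
has conditional mean $f(\xi;0)+o(1)\ge1/(2\Lambda)$.

Its summands and its variance are both bounded by $C/(mr^d\lambda)\le C\ell^{-3}$. By Bernstein's inequality, w.o.p. it exceeds $1/(4\Lambda)$ at every point of an $n^{-3}$-grid in $J$. Since $|\hat F_j''|\le C\lambda^{-2}\le Cn^2$, it is positive throughout $J$. ∎

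### Proposition 5

Take $\omega\to\infty$ with $\omega\le\ell$ and $\omega^{2s}\le\omega_n$. Let $w_i'$ be the weights of degree $k$ on $C_{\omega h}$, and let $\bar w_i$ be those of degree 0 on $C_h$. Replace (5) by
$$\hat F_j(\theta)=p+\sum_i(w_i-w_i')\Gamma_i+1\{|\theta-\tilde\xi|>\ell H^s\}\sum_i\bar w_i\big(1\{\tilde Y_i\le\theta\}-1\{\tilde Y_i\le\tilde\xi\}\big).$$
Use $w_i-w_i'$ in place of $w_i$ in $\hat\sigma$ and $Z_j$. This $\hat F_j$ is nondecreasing, so the confidence set is an interval.

By (13) and (14), the conditional mean of $\hat F_j(\theta)$ is $F(\theta;0)+o(N^{-1/2})$ on $J$. At $\theta=\xi$ the leading indicator vanishes by (12), so there the mean is $p+O((\omega h)^s)$.

Applying (10) also at radius $\omega h$ gives
$$mh^df_X(0)\sum_i(w_i-w_i')^2=\int\{K(z)-\omega^{-d}K(z/\omega)\}^2dz+O(n^{-c}).$$
The integral tends to $\int K^2$. So again $\hat\sigma=(1+o(1))\sqrt M\sigma_n$, and $Z_j$ has conditional variance $1+O(n^{-c})$.

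Since $\sum(w_i-w_i')=0$, the argument for (15) applies with $r=h$. Lemma 1(ii) at $\theta=\xi$ gives $|\mathrm{CPE}|=O((\omega^s\sqrt Nh^s)^\nu)$. The weights $w_i'$ contribute variance $O(\omega^{-d})$ to $M^{-1/2}\sum_jZ_j$, so the first-order argument is unchanged. ∎

## D Theorem 4 proof

### A family of distributions

Let $X$ be uniform on $C_1$, and let $F_0(y)=\Phi(y+z_p)$, with density $f_0$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $C_1$ and equal to one on $C_{1/2}$. Fix a smooth $\Psi$ supported in $[-1,1]$ whose $d$th derivative $\psi$ satisfies $\psi(0)=1$.

Put $\beta_0=h_0^{s-1}$. Take $0<\lambda\le1$ and $0<a\le c_1\lambda^t$, and let $\rho=a^{1/s}$. For $\beta\in C_{\beta_0}$ and $|\tau|\le1$, define $P_{\beta,\tau}$ by
$$F(y;x)=F_0(y^\circ)+\tau a\,\chi(x/\rho)\,\psi(y^\circ/\lambda),\qquad y^\circ=y-\beta'x\,\chi(x/h_0).$$

For a small fixed $c_1$, the conditional density lies between $f_0(y^\circ)/2$ and $2f_0(y^\circ)$. The perturbation has Hölder constant $O(a\lambda^{-t})=O(1)$ at order $t$, so A4 holds.

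For A3, write $Q(u;x)=\beta'x\chi(x/h_0)+y_u(x)$. The function $y_u$ is constant on $C_{\rho/2}$ and varies by $O(a)$ overall, so $|y_u(x)-y_u(0)|\le C\|x\|^s$. The first term is within $C\|x\|^s$ of $\beta'x$ if $s>1$, and of zero if $s\le1$. Thus $P_{\beta,\tau}\in\mathcal P$ for large $\Lambda$.

Write $e=\sqrt Na$. Both choices of $a$ below have $e\to0$. Since $F(0;0)=p+\tau a$, we have $0=\xi+\delta$, where $\delta$ has the sign of $\tau$ and $|\delta|\asymp|\tau|a$. Let $\phi$ be the probability, given the data, that $0\notin\mathcal I_n$. Then (3) gives
$$c(|\tau|e)^\nu-\varepsilon_n\le E_{\beta,\tau}\phi-\alpha\le C(|\tau|e)^\nu+\varepsilon_n,\tag{17}$$
with $\tau\ge0$ if $\nu=1$. Here and below, the multiplicative constants $c,C$ do not depend on $a$ or $\lambda$.

The likelihood ratio of the sample under $P_{\beta,\tau}$, relative to $P_{\beta,0}$, is $\prod_i(1+\tau U_i)$, where
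$$U_i=\frac{a\chi(X_i/\rho)\psi'(Y_i^\circ/\lambda)}{\lambda f_0(Y_i^\circ)},\qquad E_{\beta,0}U_i=0,\qquad I\equiv nE_{\beta,0}U_i^2\le Cna^2\rho^d/\lambda .$$
The $j$th elementary symmetric polynomial in the $U_i$ has second moment at most $I^j/j!$. Hence
$$E_{\beta,\tau}\phi=E_{\beta,0}\phi+\sum_{j\ge1}A_j(\beta)\tau^j,\qquad |A_j(\beta)|\le I^{j/2}.\tag{18}$$

### Part (i)

Take $\beta=0$, $\lambda=1$ and $a=(c_2h)^s$. Then $I\le Cc_2^de^2\to0$.

For $\nu=1$, (17) and (18) give
$$ce-2\varepsilon_n\le E_{0,1}\phi-E_{0,0}\phi\le Cc_2^{d/2}e .$$
For $\nu=2$, the odd powers cancel on averaging over $\tau=\pm1$, so
$$ce^2-2\varepsilon_n\le\tfrac12(E_{0,1}\phi+E_{0,-1}\phi)-E_{0,0}\phi\le Cc_2^de^2 .$$
A small fixed $c_2$ gives $\varepsilon_n\ge ce^\nu/4$ in both cases.

### Part (ii)

Take $\lambda=c_2\eta_n$ and $a=c_1\lambda^t$. By (2), $\eta_n\le n^{-c}h_0^{s(d+1)/d}$. Hence $e\to0$ and $\rho=o(h_0)$. By (6),
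$$I\le Cn\lambda^{2t+td/s-1}\le n^{-c}\,n^{1-\frac{d+1}{d}\left(t-\frac s{2s+d}\right)}\le n^{-c}.\tag{19}$$

Let $\varpi(\beta)=\beta_0^{-d}\chi(\beta/\beta_0)/\int\chi$, and let $\bar A_1=\int A_1(\beta)\varpi(\beta)\,d\beta$. Suppose that $\varepsilon_n=o(e)$ along a subsequence. We derive two bounds on $\bar A_1$ that conflict when $c_2$ is small.

*Power forces $\bar A_1$ to be large.* Consider
$$\Pi_n(\tau)=e^{-1}\int(E_{\beta,\tau}\phi-\alpha)\varpi(\beta)\,d\beta,\qquad 0\le\tau\le1 .$$
Since $e\ge n^{-C}$, (18) and (19) show that $\Pi_n$ is within $o(1)$ of its Taylor polynomial of some fixed degree. By (17), $\Pi_n$ is bounded, so the coefficients of that polynomial are bounded.

Along a further subsequence, the coefficients converge to those of a polynomial $\Pi$. By (17), $\Pi(0)=0$ and $\Pi(\tau)\ge c\tau$. Therefore
$$\lim\bar A_1/e=\Pi'(0)\ge c.\tag{20}$$

*The unknown slope forces $\bar A_1$ to be small.* Let $\phi_\beta(x,y)\in[0,1]$ be the expectation of $\phi$ when observation $i$ is fixed at $(x,y)$ and the others are drawn from $P_{\beta,0}$, averaged over $i$. Since $\chi(x/h_0)=1$ on $C_\rho$,
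$$\bar A_1=2^{-d}na\int\chi(x/\rho)\,\Omega(x)\,dx,$$
where
$$\Omega(x)=\iint\varpi(\beta)\phi_\beta(x,y)\,\frac1\lambda\psi'\Big(\frac{y-\beta'x}\lambda\Big)dy\,d\beta .$$
Clearly $|\Omega(x)|\le\int|\psi'|$.

Given their covariates, the other responses are independent Gaussians with unit variance and means affine in $\beta$. The $j$th derivative of their joint density in a coordinate $\beta_l$ has $L^1$ norm at most $\sqrt{j!}\,\{\sum_iX_{il}^2\chi(X_i/h_0)^2\}^{j/2}$. The number of covariates in $C_{h_0}$ is binomial, with mean of order $nh_0^d\to\infty$. So, for $j\le d+1$,
$$\sup_{x,y}|\partial_{\beta_l}^j\phi_\beta(x,y)|\le C(nh_0^{d+2})^{j/2}=C\beta_0^{-j}.$$
Also $\int|\partial_{\beta_l}^j\varpi|\le C\beta_0^{-j}$.

For $x\ne0$, choose $l$ with $|x_l|=\|x\|$. Then
$$\psi'\Big(\frac{y-\beta'x}\lambda\Big)=\Big(-\frac\lambda{x_l}\Big)^{d+1}\partial_{\beta_l}^{d+1}\,\Psi\Big(\frac{y-\beta'x}\lambda\Big).$$
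Integrating by parts $d+1$ times in $\beta_l$ gives $|\Omega(x)|\le C\{\lambda/(\beta_0\|x\|)\}^{d+1}$. Hence
$$|\bar A_1|\le Cna\int_{\mathbb R^d}\min\Big\{1,\Big(\frac{\lambda}{\beta_0\|x\|}\Big)^{d+1}\Big\}dx\le Cna\Big(\frac\lambda{\beta_0}\Big)^d=Cc_2^d\,nr_0^d\,a=Cc_2^d\,e .$$

For a sufficiently small fixed $c_2$, this contradicts (20). Thus $\liminf_n\varepsilon_n/e>0$, and $e\asymp\sqrt N\eta_n^t$. ∎
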